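\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\title{Trading Server Storage for User Cache in Sparse and Many-Server Networks with Random Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching is studied with $P$ servers of storage $M_S$, $K$ users of cache size $M_U\le N/2$, and $N\ge K$ files. Each user connects to $\rho$ random servers, which transmit successively. Let $\alpha=\rho/P$, $\mu=M_U/N$ and $\delta=(M_U+\rho M_S-N)/N$. We prove that every scheme, linear or not, has average latency at least a universal constant times $\min\{K,1/\mu+1/(\alpha\delta)\}$. In sparse networks, $K\le\alpha^{-3/2}$, a new scheme attains this bound within a universal constant for all $\delta\le\sqrt\mu$. In this range, spare server storage is as effective as user cache, and the cache fraction needed for a given multicasting gain is reduced to its square. In a sparse limit with small caches and a small surplus $\delta$, the optimal latency is determined exactly. For sparse networks in which each server knows only the connections of its own users, and $2\le\rho\le\min\{\alpha K,\mu^{-1/2}\}/16$, the trade-off is determined within a constant for every $M_S$, and it saturates at $\delta=\sqrt\mu$. Finally, when $P\to\infty$ with $K$ and $\alpha$ fixed, storage $N/\rho+N/P$ attains the single-server latency up to an additive term that depends only on $\alpha$.
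\end{abstract}

\section{Introduction}\label{sec:intro}

Memory can be placed at two levels of a wireless access network. At the users, it provides side information, and one coded transmission can then serve many different requests \cite{maddah}. At small base stations (SBSs), it keeps the library close to the users, and a maximum distance separable (MDS) code lets a user collect its file from whichever stations happen to be in range \cite{femto}. Memory is usually easier to add at the stations. It is therefore natural to ask how far it can substitute for memory at the users.

Mital, G\"und\"uz and Ling \cite{mgl} introduced a model in which this question can be posed. A library of $N$ files is stored across $P$ servers of capacity $M_S$. Each of $K$ users has a cache of capacity $M_U$, and connects to $\rho$ random servers after the placement is complete. Write $\alpha=\rho/P$ and $\mu=M_U/N$. For $M_S=N/\rho$ and integer $t=K\mu$, their scheme has average latency \cite{mgl2}
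\begin{equation}\label{eq:mgl}
\frac{K-t}{t+1}\cdot\frac{1-(1-\alpha)^{t+1}}{\alpha}
\end{equation}
under successive transmissions. This exceeds the single-server latency by a factor of up to $1/\alpha$. They use any further storage to choose which servers carry each multicast message. For fixed $\rho$, such a choice gains only a constant factor (see Section~\ref{sec:disc}).

In this work we show that further storage can do much more, and we bound what any code can do with it. The relevant quantity is the \emph{surplus}
\begin{equation}\label{eq:delta}
\delta\triangleq\frac{M_U+\rho M_S-N}{N},
\end{equation}
by which the memory of one user and its servers exceeds the library. Throughout, the servers transmit successively, $N\ge K$, and $\mu\le1/2$. We prove that every scheme has latency at least $\hat T/32$, where
\begin{equation}\label{eq:That}
\hat T\triangleq\min\Big\{K,\ \frac1\mu+\frac1{\alpha\delta}\Big\}.
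\end{equation}
We call a network \emph{sparse} if $K\le\alpha^{-3/2}$. This includes all large networks with a bounded mean number of users per server. In sparse networks we achieve latency at most $10\hat T$ whenever $\delta\le\sqrt\mu$. The term $1/(\alpha\delta)$, which is the cost of the random topology, thus depends on the surplus and not on where the surplus is located. For fixed $\rho$, the improvement over \cite{mgl,mgl2} reaches a factor of order $1/\sqrt\mu$.

Three further results complete this picture. First, in a sparse limit with small caches and $\alpha K\delta\to x\le1$, the optimal latency is exactly $(1-x/2+o(1))K$ (Theorem~\ref{thm:exact}). Second, suppose that the network is sparse, that each server knows only the connections of its own users, and that $2\le\rho\le\min\{\alpha K,\mu^{-1/2}\}/16$. Then surplus beyond $\sqrt\mu$ gains at most a constant factor, which determines the trade-off for every $M_S$ (Theorem~\ref{thm:local}). Third, when $P\to\infty$ with $K$ and $\alpha$ fixed, \eqref{eq:That} is attained within a constant for $2\alpha\le\delta\le1/\log(2/\alpha)$. In that limit, storage $N/\rho+N/P$ replaces the multiplicative penalty in \eqref{eq:mgl} by an additive one (Theorem~\ref{thm:ach}).

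The closest earlier converse is in \cite{mgl2}, and it assumes uncoded caches and MDS-coded storage. Our converse assumes neither, and our storage lies outside that class. Bayat, Wan and Caire \cite{bayat} optimize the routing of multicast messages over general two-hop topologies. For combination networks with caching relays, Zewail and Yener \cite{zewail} show that the central server can stay silent once $\delta\ge0$. Our scheme lets users overhear messages intended for others, and then exploits them as side information. Wan \emph{et al.} used this idea for combination networks in \cite{cics}, and used relay contents as side information in \cite{relays}. Repeated coding of overheard signals is also known from channels with delayed feedback \cite{mat}. What we add is a storage design, independent of the topology, that makes the overheard data behave like independent caches of size $\delta$, together with a matching converse. The converse combines a user-by-user argument, as in \cite{yma}, with conditionally independent copies in the spirit of Zhang and Yeung \cite{zy}. The copies are joined by random permutations, as in the graph covers of \cite{vontobel}.

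\textbf{\textit{Notations}}. We write $[n]=\{1,\ldots,n\}$, $X_{\cA}=(X_a)_{a\in\cA}$ and $V_{<k}=(V_1,\ldots,V_{k-1})$. Logarithms are binary, and $1/0=\infty$.

\section{System Model}\label{sec:model}

We follow the formal model of \cite{mgl2}. The library $W=(W_1,\ldots,W_N)$ consists of $N\ge K$ independent uniform files of $F$ bits. In the placement phase, server $p\in[P]$ stores $\sigma_p(W)$, of at most $M_SF$ bits, and user $k\in[K]$ stores $\phi_k(W)$, of at most $M_UF$ bits. These functions are arbitrary, but depend on neither the demands nor the topology. We assume $0<\mu\le1/2$ and $M_S\le N$. We also assume $\delta\ge0$, since otherwise some demands cannot be served.

In the delivery phase, user $k$ requests a file $d_k$ and connects to a set $\cZ_k$ of $\rho$ servers. The sets $\cZ_k$ are independent and uniform, and $G=(\cZ_1,\ldots,\cZ_K)$ is the topology. The set of users of server $p$ is $\cK_p=\{k:p\in\cZ_k\}$, and its mean size is $q\triangleq\alpha K$. The network is sparse exactly when $\alpha q^2\le1$.

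Server $p$ broadcasts $X_p=\psi_p(G,\bd,\sigma_p(W))$, of $R_p(G)F$ bits, to the users in $\cK_p$. User $k$ estimates $W_{d_k}$ from $G$, $\bd$, $\phi_k(W)$ and $X_{\cZ_k}$. Its error probability must be at most $\epsilon$ for every $G$ and $\bd$. The average latency is
\[
T=\mathbb{E}\sum_{p=1}^{P}R_p(G).
\]
The optimal latency $T^*$ is the least limit of $T$ along schemes with $F\to\infty$ and $\epsilon\to0$. Sizes are measured in files, and rounding effects of $o(F)$ bits are ignored.

The \emph{view} of server $p$ is the family $(\cZ_k)_{k\in\cK_p}$. A scheme is \emph{local} if $R_p$ and $\psi_p$ depend on $G$ only through this view. We denote the optimal latency of local schemes by $T^*_{\rm loc}$.

\section{Coded Storage and Delivery with Overhearing}\label{sec:scheme}

The scheme uses the two kinds of memory in turn. The user caches compress the $K$ requests into a common stream of size at most $1/\mu$. The spare storage lets each server broadcast a small fraction of this stream in full. Users connected to different servers overhear different fractions, and these serve as a second, larger cache.

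\subsection{Server Storage Placement}

All codes are linear over a field of characteristic two with at least $P$ elements. Let $t=\lfloor K\mu\rfloor$. Each file is split into equal segments $W_{n,\cA}$, one for each $t$-subset $\cA$ of $[K]$.

Fix $J\ge0$ finite families $\fD_1,\ldots,\fD_J$ of subsets of $[P]$, with repetitions allowed. Suppose that every server lies in a fraction $\nu_j$ of the members of $\fD_j$. Split each segment into equal \emph{parts}, indexed by $(\cD_1,\ldots,\cD_J)\in\fD_1\times\cdots\times\fD_J$. Encode every part into $P$ \emph{shares} with the same $(P,\rho)$ MDS code. Server $p$ stores the whole part if $p\in\cD_1\cup\cdots\cup\cD_J$, and only its $p$th share otherwise.

Each server stores at most a fraction $1/\rho+(1-1/\rho)\sum_j\nu_j$ of the library. The placement is therefore feasible if
\begin{equation}\label{eq:budget}
(\rho-1)\sum_{j=1}^J\nu_j\le\delta-\mu .
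\end{equation}

\subsection{User Cache Placement}

As in \cite{maddah}, user $k$ caches all the segments $W_{n,\cA}$ with $k\in\cA$. For each $(t+1)$-subset $\cH$ of $[K]$, define
\[
v_{\cH}=\sum_{k\in\cH}W_{d_k,\cH\setminus\{k\}} .
\]
These messages have total size
\[
T_0\triangleq\frac{K-t}{t+1}\le\frac1\mu .
\]
User $k$ can decode its file from the messages with $k\in\cH$, whose total size is $1-t/K\le1$.

\subsection{Delivery Phase}

A \emph{level-$j$ packet} $v$ is an array of parts indexed by $(\cD_j,\ldots,\cD_J)$. Fixing $\cD_j=\cD$ gives a \emph{piece} $v(\cD)$, which is a level-$(j+1)$ packet. Segments are level-$1$ packets. Every level-$j$ packet formed below is a sum of level-$j$ packets cut from segments. By linearity, server $p$ can compute the $p$th share of each part of such a packet. It can also compute the entire piece $v(\cD)$ whenever $p\in\cD$.

Round $j$ starts with a list of level-$j$ packets of total size $\ell_j$, of which each user wants a sublist of size at most $1$. The first list consists of the messages $v_\cH$, so $\ell_1=T_0$. In round $j$, server $p$ broadcasts $v(\cD)$ for every $v$ in the list and every $\cD\in\fD_j$ containing $p$. This takes time $\nu_jP\ell_j$ in total. Afterwards, user $k$ knows all the pieces with $\cD\cap\cZ_k\ne\emptyset$.

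The remaining pieces are combined by the delivery procedure of \cite{decentralized}.

\begin{lemma}\label{lem:xor}
Let $\cK$ be a set of users, and choose $\cC_k\subseteq\cZ_k$ for $k\in\cK$. Let $\cD$ be uniform in $\fD_j$, and put $A(\cD)=\{k\in\cK:\cD\cap\cC_k\ne\emptyset\}$. There is a list of sums of pieces, of total size at most
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{\emptyset\ne\cS\subseteq\cK}\ \max_{k\in\cS}\Pr\big(A(\cD)=\cS\setminus\{k\}\big),
\end{equation}
such that, after round $j$, each $k\in\cK$ can recover its wanted packets from a sublist of size at most $1$.

Moreover, $\Lambda\le|\cK|$. If the events $\{k\in A(\cD)\}$ are independent, each of probability $\theta=1-(1-\nu)^g$ with $g\ge1$, then
\begin{equation}\label{eq:indep}
\Lambda\le\frac{1-\theta}{\theta}\le\frac1{g\nu}.
\end{equation}
\end{lemma}

\begin{proof}
For $k\in\cS$, list the pieces $v(\cD)$ such that $k$ wants $v$ and $A(\cD)=\cS\setminus\{k\}$. This list has size at most $\Pr(A(\cD)=\cS\setminus\{k\})$, and every other user in $\cS$ knows it. For each $\cS$, pad its $|\cS|$ lists with zeros and add them term by term. User $k$ needs only the sums that contain one of its own listed pieces. It already knows the pieces with $k\in A(\cD)$.

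Replacing each maximum in \eqref{eq:Lambda} by a sum gives $\Lambda\le|\cK|$. In the independent case,
\[
\Lambda=\sum_{i\ge1}\binom{|\cK|}{i}\theta^{i-1}(1-\theta)^{|\cK|-i+1}\le\frac{1-\theta}{\theta}.
\]
The last inequality in \eqref{eq:indep} follows from $(1-\nu)^{-g}\ge1+g\nu$.
\end{proof}

We use the lemma in two ways.

\emph{Global delivery.} After each round, apply the lemma with $\cK=[K]$ and $\cC_k=\cZ_k$ to obtain the next list. After round $J$, every server sends its shares of the entire last list. Each user receives $\rho$ shares, decodes this list, and works backwards through the rounds. The total time is at most
\begin{equation}\label{eq:global}
\sum_{j=1}^J\nu_jP\ell_j+\frac{\ell_{J+1}}{\alpha}.
\end{equation}

\emph{Local delivery.} Let $J=1$. After the first round, server $p$ applies the lemma to a set $\cK_p'\subseteq\cK_p$, obtaining a list of size at most $\Lambda_p$, and sends its shares of this list. To each of its other users, it sends its shares of the packets that the user wants. A user can compute the shares of any piece it knows. It therefore obtains $\rho$ shares of every missing piece. The total time is at most
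\begin{equation}\label{eq:local}
\nu_1PT_0+\frac1\rho\sum_{p=1}^P\big(\Lambda_p+|\cK_p\setminus\cK_p'|\big).
\end{equation}

\section{Achievable Delivery Latency}\label{sec:ach}

For $k\in\cK_p$, call a server in $\cZ_k\setminus\{p\}$ \emph{private to $k$ at $p$} if no other user of $p$ is connected to it. Given $\cZ_k$, each such server fails to be private with probability at most
\begin{equation}\label{eq:private}
(K-1)\frac{\rho(\rho-1)}{P(P-1)}\le\alpha q .
\end{equation}
Call $k$ \emph{isolated at $p$} if all of its other servers are private to it at $p$. By \eqref{eq:private}, the mean number of users of $p$ that are not isolated is at most $\rho\alpha q^2$.

\begin{theorem}\label{thm:ach}
We always have $T^*_{\rm loc}\le K$. Moreover:
\begin{enumerate}
\item[(a)] If $\delta\le2\mu$, then $T^*_{\rm loc}\le2/(\alpha\delta)$.
\item[(b)] If $\alpha q^2\le1$ and $\delta\le\sqrt\mu$, then $T^*_{\rm loc}\le10/(\alpha\delta)$.
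\item[(c)] Let $P\to\infty$ with $K,\alpha,\mu,\delta$ fixed. If $\delta\ge2\max\{\mu,\alpha\}$, then
\begin{equation}\label{eq:many}
\limsup T^*\le\frac1\mu+\frac{8}{\alpha\delta}+\frac2\alpha\log\frac{\delta}{2\alpha}.
\end{equation}
If $\delta\ge\mu+\alpha$, that is, $M_S\ge N/\rho+N/P$, then
\begin{equation}\label{eq:additive}
\limsup T^*\le\frac{K-t}{t+1}+\frac{1-\alpha}{\alpha^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The bound $K$ and part (a) follow from the placement of \cite{mgl}. If $\delta\ge\mu$, take $J=0$. Sending each user its shares separately takes time at most $K$. Broadcasting all the shares takes time $T_0/\alpha\le1/(\alpha\mu)$, and does not use the topology.

If $\delta<\mu$, let all the users cache the same fraction $\mu-\delta$ of each file. The remaining fraction is $\beta=\rho M_S/N$. Apply the preceding schemes to it, with cache fraction $\delta/\beta$. The time is at most $\min\{K,\beta^2/(\alpha\delta)\}$.

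(b) By (a), we may assume $\delta>2\mu$. This forces $\rho\ge2$, because $M_S\le N$. Put $\nu=1/\lceil2\rho/\delta\rceil$. Since $2\rho/\delta\ge4$,
\[
\frac{2\delta}{5\rho}\le\nu\le\frac{\delta}{2\rho}.
\]
Take $J=1$, and choose $\fD_1$ so that a uniform member contains each server independently with probability $\nu$. Then \eqref{eq:budget} holds, since $\delta/2\le\delta-\mu$.

Let $g=\lfloor\rho/2\rfloor\ge\rho/3$. Let $\cK_p'$ consist of the users with at least $g$ private servers at $p$, and let $\cC_k$ consist of $g$ of these servers. These choices use only the view of $p$. The sets $\cC_k$ are disjoint, so \eqref{eq:indep} gives $\Lambda_p\le1/(g\nu)\le15/(2\delta)$.

A user in $\cK_p\setminus\cK_p'$ has at least $\rho-g\ge\rho/2$ other servers that are not private. By \eqref{eq:private} and Markov's inequality, $\mathbb{E}|\cK_p\setminus\cK_p'|\le2\alpha q^2\le2$. Using \eqref{eq:local} and $\delta^2\le\mu\le1$, we obtain
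\[
T\le\frac1\alpha\Big(\frac{\delta}{2\mu}+\frac{15}{2\delta}+2\Big)\le\frac{10}{\alpha\delta}.
\]

(c) Let $s_j=2^{j-1}$. For each tuple in $[P]^{s_j}$, put its set of entries into $\fD_j$. Then $\nu_j\le s_j/P$. We use global delivery.

Each set $\cK_p$ contains the users independently with probability $\alpha$. Two such sets become independent as $P\to\infty$. By Chebyshev's inequality, the empirical distribution of $\cK_1,\ldots,\cK_P$ converges in probability to this product law.

In round $j$, the set $A(\cD)$ is the union of $s_j$ independent samples from the empirical distribution. The quantity \eqref{eq:Lambda} is a continuous function of that distribution, and is at most $K$. Hence \eqref{eq:indep} gives $\mathbb{E}\ell_{j+1}\le1/(\alpha s_j)+o(1)$. By \eqref{eq:global},
\[
T\le T_0+\frac{2(J-1)}{\alpha}+\frac{1}{\alpha^2s_J}+o(1).
\]
Choose the largest $J$ with $\alpha(2^J-1)\le\delta/2$. Then $J\ge1$, \eqref{eq:budget} holds, and $\delta/8<\alpha s_J\le\delta/2$. This proves \eqref{eq:many}.

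For \eqref{eq:additive}, take $J=1$, so that $(\rho-1)\nu_1\le\alpha\le\delta-\mu$. The first inequality in \eqref{eq:indep} gives $\mathbb{E}\ell_2\le(1-\alpha)/\alpha+o(1)$, and \eqref{eq:global} completes the proof.
\end{proof}

\section{Lower Bound}\label{sec:lower}

A cut-set argument conditions on the caches of several users. About $1/\mu$ caches may already reveal the whole library, so the argument stops there. We instead make the contents of the servers independent, and give each user its own library, which agrees with its $\rho$ servers up to a reordering. The servers then hold entropy of order $N/\alpha$, while each user reveals only about $N\delta$ of it. This allows about $1/(\alpha\delta)$ users to enter the bound.

Fix a scheme, and put $\eta=\epsilon+1/F$. Let $L$ be a multiple of $2^{NF}$. All entropies in this section are divided by $LF$, and all coding functions act on sequences entry by entry.

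Let $\mathcal{B}$ be the set of sequences of $L$ libraries in which every possible library occurs equally often. The set $\mathcal{T}_p=\sigma_p(\mathcal{B})$ consists of all the rearrangements of one sequence. Define
\[
h_p=\frac{\log|\mathcal{T}_p|}{LF}\le M_S,\qquad h=\sum_{p=1}^P h_p .
\]
Choose the following independently and uniformly: $\bY_p\in\mathcal{T}_p$ for each server, and $\bW^k\in\mathcal{B}$, $\cZ_k$ and $d_k\in[N]$ for each user. Write $\bY=(\bY_p)_p$, so that $H(\bY)=h$.

For $p\in\cZ_k$, exactly $L!/|\mathcal{T}_p|$ permutations rearrange $\bY_p$ into $\sigma_p(\bW^k)$. Choose one of them, $\pi_{k,p}$, uniformly and independently for each pair $(k,p)$. Let $U_k$ be the sequence of the files numbered $d_k$ in $\bW^k$, and put
\[
\Theta_k=\big(\cZ_k,(\pi_{k,p})_{p\in\cZ_k},\phi_k(\bW^k)\big),\quad V_k=(\Theta_k,d_k,U_k).
\]
The variables $V_1,\ldots,V_K$ are conditionally independent given $\bY$. Finally, let $\bX_p=\psi_p(G,\bd,\bY_p)$ and $\bX=(\bX_p)_p$.

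\begin{lemma}\label{lem:copy}
Let $\xi=N\eta+N-H(\bW^1)$ and $\Delta=M_U+\alpha h-N+\xi$. Then $0\le\Delta\le N\delta+\xi$, and for every $k$,
\begin{align}
H(U_k\mid G,\bd,\bX,\Theta_k)&\le\eta,\label{eq:fano}\\
I(\bY;\Theta_k\mid V_{<k})&\le\Delta.\label{eq:leak}
\end{align}
\end{lemma}

\begin{proof}
Rearranging $\bX_p$ by $\pi_{k,p}$ gives the messages that server $p$ would send for the libraries in $\bW^k$. Each of these libraries is uniform and independent of $(G,\bd)$. We can therefore apply the decoder of user $k$, and Fano's inequality, to each entry. This proves \eqref{eq:fano}.

From $\bY$ one can compute the messages for any topology and any demands. Fix a topology that agrees with $\cZ_k$, and let user $k$ request each file in turn. The same argument gives
\[
H(\bW^k\mid\bY,\Theta_k)\le N\eta .
\]
Put $\lambda=(\log L!)/(LF)$. Each server belongs to $\cZ_k$ with probability $\alpha$, so the construction gives
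\begin{align*}
H(\Theta_k\mid\cZ_k)&\le\rho\lambda+M_U,\\
H(\Theta_k,\bW^k\mid\bY,\cZ_k)&=H(\bW^k)+\rho\lambda-\alpha h .
\end{align*}
Since $\cZ_k$ is independent of $\bY$,
\begin{align*}
I(\bY;\Theta_k)={}&H(\Theta_k\mid\cZ_k)-H(\Theta_k,\bW^k\mid\bY,\cZ_k)\\
&+H(\bW^k\mid\bY,\Theta_k)\ \le\ \Delta .
\end{align*}
In particular, $\Delta\ge0$. The variables $\Theta_k$ and $V_{<k}$ are independent given $\bY$, so conditioning on $V_{<k}$ cannot increase this mutual information. This proves \eqref{eq:leak}. Finally, $\alpha h\le\rho M_S$ gives $\Delta\le N\delta+\xi$.
\end{proof}

\begin{theorem}\label{thm:conv}
For every $n\in[K]$,
\begin{equation}\label{eq:conv}
T^*\ge\frac{n\big(1-\mu-\alpha\delta(n-1)/2\big)}{1+\alpha(n-1)/N}.
\end{equation}
\end{theorem}

\begin{proof}
Let $u_k=H(U_k\mid V_{<k},\Theta_k,d_k)$ and $S_k=u_1+\cdots+u_k$, with $S_0=0$. The connections and demands of the users after $k$ are independent of $(V_1,\ldots,V_k)$. Hence $u_k=H(U_k\mid G,\bd,V_{<k},\Theta_k)$. The chain rule and \eqref{eq:fano} give
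\begin{align}
T&\ge H(\bX\mid G,\bd)\nonumber\\
&\ge\sum_{k=1}^nI(\bX;U_k\mid G,\bd,V_{<k},\Theta_k)\ge S_n-n\eta .\label{eq:TS}
\end{align}

The demand $d_k$ is independent of $(\bY,V_{<k},\Theta_k,\bW^k)$. By \eqref{eq:leak}, we therefore have $I(\bY;V_k\mid V_{<k})\le\Delta+u_k$. Summing over the earlier users yields
\begin{equation}\label{eq:left}
H(\bY\mid V_{<k})\ge h-(k-1)\Delta-S_{k-1}.
\end{equation}
Next,
\begin{align*}
Nu_k&\ge H(\bW^k\mid V_{<k},\Theta_k)\\
&\ge H(\bY_{\cZ_k}\mid V_{<k},\Theta_k)\\
&\ge H(\bY_{\cZ_k}\mid V_{<k},\cZ_k)-\Delta\\
&\ge\alpha H(\bY\mid V_{<k})-\Delta .
\end{align*}
The first step is subadditivity over the $N$ equally likely demands. The second holds because $\bW^k$ and $\Theta_k$ determine $\bY_{\cZ_k}$. The third follows from \eqref{eq:leak}. The fourth is Han's inequality, since $\cZ_k$ is a uniform $\rho$-subset independent of $(\bY,V_{<k})$.

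Substitute \eqref{eq:left}, and use $\alpha h-\Delta=N-M_U-\xi$. This gives
\[
Nu_k\ge N-M_U-\xi-\alpha(k-1)\Delta-\alpha S_{k-1}.
\]
Sum over $k\le n$. As $S_0=0$ and $S_{k-1}\le S_n$, we find
\[
\big(N+\alpha(n-1)\big)S_n\ge n(N-M_U-\xi)-\alpha\binom n2(N\delta+\xi).
\]
By Stirling's formula, $\xi\to N\eta$ as $L\to\infty$. Combining this with \eqref{eq:TS}, and letting $\eta\to0$, proves the theorem.
\end{proof}

We also need the usual single-link bound, which is a special case.

\begin{corollary}\label{cor:cut}
Fix a scheme, a topology $G$, a set of $n$ users, and a set $\mathcal{P}$ of servers that contains all their connections. Then
\[
\sum_{p\in\mathcal{P}}R_p(G)\ge\frac{n\big(1-\mu(n+1)/2\big)}{1+(n-1)/N}-o(1),
\]
where $o(1)$ vanishes with $\eta$, uniformly in $G$.
\end{corollary}

\begin{proof}
Fix the other demands, and merge the servers in $\mathcal{P}$ into one that stores the library. This is a scheme for $n$ users with $P=\rho=1$, and hence with $\alpha=1$ and $\delta=\mu$. Apply the preceding proof to it.
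\end{proof}

\section{The Storage--Latency Trade-off}\label{sec:main}

\subsection{Optimality Within a Constant Factor}

\begin{theorem}\label{thm:main}
Let $N\ge K$ and $\mu\le1/2$, and let $\hat T$ be given by \eqref{eq:That}. Then $T^*\ge\hat T/32$. Moreover, $T^*\le10\hat T$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\delta\le2\mu$;
\item[(b)] the network is sparse and $\delta\le\sqrt\mu$;
\item[(c)] $2\alpha\le\delta\le1/\log(2/\alpha)$, and $P$ is sufficiently large in terms of $K,\alpha,\mu$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
In \eqref{eq:conv}, take $n=\min\{K,1+\lfloor(1-\mu)/(\alpha\delta)\rfloor\}$. The numerator is at least $n/4$, and the denominator is at most $2$. Thus
\begin{equation}\label{eq:sixteen}
T^*\ge\tfrac1{16}\min\{K,1/(\alpha\delta)\}.
\end{equation}
The same choice in Corollary~\ref{cor:cut}, with $\mu$ in place of $\alpha\delta$, gives $T^*\ge\frac1{16}\min\{K,1/\mu\}$. The larger of these two bounds is at least $\hat T/32$.

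The upper bounds follow from Theorem~\ref{thm:ach}. In case (c) we may assume $\delta>2\mu$. Since $\delta\le1$, we have $\log(\delta/(2\alpha))\le\log(2/\alpha)-2\le1/\delta-2$. The right side of \eqref{eq:many} is then strictly below $1/\mu+10/(\alpha\delta)$.
\end{proof}

\subsection{The Exact Latency for a Small Surplus}

We next consider caches so small that routing their multicast messages gives no gain when $\rho$ is fixed. With spare storage at the servers, the bound \eqref{eq:conv} is then asymptotically exact.

\begin{theorem}\label{thm:exact}
Consider a sequence of systems with $\rho\ge2$, $N\ge K$, and
\[
q\to\infty,\quad\rho\alpha q\to0,\quad q\mu\to0,\quad q^2\mu\to\infty .
\]
Suppose that $q\delta\to x<\infty$. If $x\le1$, then
\[
\lim T^*/K=1-x/2 .
\]
If $x>1$, every limit point of $T^*/K$ lies in $[1/(2x),1/x]$.
\end{theorem}

\begin{proof}
Both $\alpha$ and $\mu$ tend to zero. The lower bounds follow from \eqref{eq:conv}, with $n=K$ for $x\le1$, and with $n=\lceil K/x\rceil$ for $x>1$.

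For the upper bounds, the case $x=0$ follows from $T^*\le K$. Note that $|\cK_p|/q\to1$ in probability, and that the mean number of users of $p$ that are not isolated is $o(q)$.

If $x>1$, choose a rational $\nu$ with $(\rho-1)\nu\le\delta-\mu$ and $q(\rho-1)\nu\to x$. Use the placement of Theorem~\ref{thm:ach}(b) with this $\nu$. Let $\cK_p'$ be the set of isolated users, with $\cC_k=\cZ_k\setminus\{p\}$. The first term of \eqref{eq:local} is $O(K/(q^2\mu))=o(K)$. By \eqref{eq:indep}, the mean of the second is at most $K/x+o(K)$.

For $0<x\le1$, we make the overheard pieces symbols of an MDS code, as is done for user caches in \cite{hotplug}. Let $b=\lceil q\rceil$ and $m=(\rho-1)b$. Eventually $m\le P$. Split each segment $w$ into $m$ parts, and encode them by a $(P,m)$ MDS code into $c_1(w),\ldots,c_P(w)$.

Server $p$ stores $c_p(w)$, together with its $(P,\rho)$ MDS share of each of the $m$ parts. By linearity, it can compute its share of every $c_i(w)$. Its share of $c_p(w)$ need not be stored twice, so its storage is
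\[
N\Big(\frac1\rho+\frac{1-1/\rho}{m}\Big)=\frac N\rho\Big(1+\frac1b\Big).
\]

In the delivery phase, server $p$ first broadcasts $c_p(v_\cH)$ for all $\cH$. This takes total time $PT_0/m\le2K/(q^2\mu)=o(K)$.

Server $p$ then selects $a_p$ isolated users, where $a_p$ is the smaller of $b$ and the number of its isolated users. Their other servers are distinct, and we extend them to a set $\mathcal{I}$ of $m$ servers. The $p$th share of a message $v$ is determined by the $p$th shares of $c_i(v)$, $i\in\mathcal{I}$. Server $p$ delivers these to each of its users, for each message the user wants.

Consider two selected users $k$ and $k'$. User $k$ already knows the symbols indexed by $\cZ_k\setminus\{p\}$ of the messages wanted by $k'$, and conversely. Sending the sum of these two lists saves a fraction $(\rho-1)/m=1/b$ of one user's load. Different pairs use different lists. Hence server $p$ sends at most
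\[
\frac1\rho\Big(|\cK_p|-\frac1b\binom{a_p}{2}\Big)
\]
in this step. Since $a_p/b\to1$ in probability and $a_p\le b$, the mean total time is at most $K/2+o(K)$.

Apply this scheme to a fraction $y=\min\{1,b(\delta-\mu)\}$ of each file, and note that $y\to x$. Store the rest with a $(P,\rho)$ MDS code, and deliver it separately to each user. The storage is $(N/\rho)(1+y/b)\le M_S$, and the latency is at most $(1-y/2+o(1))K$.
\end{proof}

\subsection{Servers with Local Knowledge}

The first round of our scheme becomes the bottleneck at $\delta=\sqrt\mu$. For local schemes, this threshold is optimal.

\begin{theorem}\label{thm:local}
Let the network be sparse, with $N\ge K$, $\rho\ge2$ and $\min\{q,\mu^{-1/2}\}\ge16\rho$. Then, for every $M_S$ with $\delta\ge0$,
\[
\frac1{32}\le\frac{T^*_{\rm loc}}{\min\big\{K,\ 1/(\alpha\min\{\delta,\sqrt\mu\})\big\}}\le10 .
\]
\end{theorem}

\begin{proof}
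The upper bound is Theorem~\ref{thm:ach}(b), with some storage left unused if $\delta>\sqrt\mu$. Put $\Gamma=\min\{q,\mu^{-1/2}\}$. In view of \eqref{eq:sixteen}, it remains to prove that $T^*_{\rm loc}\ge\Gamma/(32\alpha)$. We show that a typical view also occurs in a topology with a small cut.

Call a view \emph{typical} if it has at most $2q$ users, of which at least $q/4$ are isolated. By Chebyshev's inequality, $\big||\cK_p|-q\big|>q/2$ has probability at most $4/q\le1/8$. The mean number of users that are not isolated is at most $\rho\alpha q^2\le q/16$, so this number exceeds $q/4$ with probability at most $1/4$. A view is therefore typical with probability at least $5/8$.

Relabelings of the users and of the servers act on the pairs (server, view). Let $r(\cO)$ be the average rate of a local scheme over an orbit $\cO$. The pair obtained from a uniform server in the random topology is uniform within each orbit. Hence
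\begin{equation}\label{eq:orbit}
T\ge\tfrac58P\min_{\cO\ \text{typical}}r(\cO).
\end{equation}

Fix a typical orbit $\cO$. By Bertrand's postulate, there is a prime $b\in[\Gamma/8,\Gamma/4]$, and $b\ge\rho$. Choose $\mathcal{I}\subseteq\mathbb{F}_b$ of size $\rho$, and identify $\rho b$ \emph{core} servers with $\mathcal{I}\times\mathbb{F}_b$. For each $(a,c)\in\mathbb{F}_b^2$, connect a \emph{core} user to $\{(i,ai+c):i\in\mathcal{I}\}$. Each core server has $b$ core users, and two core users share at most one server.

Take a view in $\cO$, and delete $b\le q/4$ of its isolated users. Attach a copy of the remainder to each core server, using new users, with all their other connections outside the core. The same outside servers may be used for every copy. Connect all the remaining users outside the core. There are enough servers and users, because sparsity gives
\[
\rho b+2\rho q\le\rho q^2\le P,\qquad 2q\rho b\le q^3\le K .
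\]
Every core server, with its view, now belongs to $\cO$.

Relabel this topology uniformly at random. Each core server then has mean rate $r(\cO)$. Apply Corollary~\ref{cor:cut} to the core, with $n=b^2\le1/(16\mu)$. It gives
\[
\rho b\,r(\cO)\ge\tfrac{15}{32}b^2-o(1).
\]
By \eqref{eq:orbit} and $b\ge\Gamma/8$, we conclude that $T^*_{\rm loc}\ge\frac{75}{2048}\Gamma/\alpha\ge\Gamma/(32\alpha)$.
\end{proof}

\section{Results and Discussions}\label{sec:disc}

We first compare with schemes that route each message $v_\cH$ separately. These include the minimum-cover scheme of \cite{mgl,mgl2} and the centralized routing scheme of \cite{bayat}. In such a scheme, server $p$ sends an amount $y_p$ of coded data about $v_\cH$, measured relative to the size of $v_\cH$, where $\sum_{p\in\cZ_k}y_p\ge1$ for all $k\in\cH$.

Let $m_k$ count the users in $\cH$ that share a server with $k$, including $k$ itself. Then $m_k\ge|\cH\cap\cK_p|$ for $p\in\cZ_k$, so $\sum_py_p\ge\sum_{k\in\cH}1/m_k$. Also, $\mathbb{E}m_k\le1+\rho\alpha t$. Jensen's inequality bounds the latency below by $(K-t)/(1+\rho\alpha t)$. This is convex and decreasing in $t$. Hence, even with memory-sharing and for every $M_S$, routing needs latency at least
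\begin{equation}\label{eq:routing}
\frac{K(1-\mu)}{1+\rho q\mu}.
\end{equation}

For fixed $\rho\ge2$ and $q\ge1/\mu$, \eqref{eq:routing} is of order $1/(\alpha\mu)$. In a sparse network, Theorem~\ref{thm:ach}(b) achieves order $1/(\alpha\sqrt\mu)$ with $M_S\le(1+\sqrt\mu)N/\rho$. In the limit of Theorem~\ref{thm:exact} with fixed $\rho$, routing needs latency $(1-o(1))K$ even if every server holds the entire library. In contrast, storage $(1+1/q)N/\rho$ suffices to halve the latency, and no code does better with that storage.

The results can also be read in terms of the cache size needed for latency of order $K/g$ in a sparse network, where $\rho\ge2$ and $1\ll g\le q/2$. If $M_S\le N/\rho$, then $\delta\le\mu$, and \eqref{eq:sixteen} forces $\mu$ to be at least of order $g/q$. If $M_S=(1+g/q)N/\rho$, then $\mu=(g/q)^2$ is enough.

Theorem~\ref{thm:conv} also shows where the scheme of \cite{mgl} cannot be improved. It is within a constant factor of optimal among all codes when $\delta\le2\mu$, and in particular when $M_S\le N/\rho$. For $M_S=N/\rho$ and $K\mu=1$, its latency \eqref{eq:mgl} equals $(K-1)(1-\alpha/2)$. This is exactly the limit of \eqref{eq:conv}, with $n=K$, as $N\to\infty$.

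We do not determine the trade-off for all parameters. In sparse networks with $\delta>\sqrt\mu$, it remains open whether knowledge of the entire topology can beat the local bound of Theorem~\ref{thm:local}. Other networks are covered only in cases (a) and (c) of Theorem~\ref{thm:main}. The schemes also require very large files, and we have not tried to reduce the subpacketization.

\section{Conclusions}

We have bounded the latency of every multi-server coded caching scheme with random topology, under successive transmissions, in terms of the cache size and the surplus $M_U+\rho M_S-N$. In sparse networks, overhearing attains this bound within a constant factor for any surplus up to $\sqrt{NM_U}$, and attains it exactly in a limit with small caches and a small surplus. Spare storage at the servers can therefore supply most of the side information that coded multicasting needs, provided that the users keep a much smaller cache of their own.

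\begin{thebibliography}{99}

\bibitem{maddah} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.

\bibitem{femto} K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, ``FemtoCaching: Wireless content delivery through distributed caching helpers,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 12, 2013.

\bibitem{mgl} N. Mital, D. G\"und\"uz, and C. Ling, ``Coded caching in a multi-server system with random topology,'' in \emph{Proc. IEEE WCNC}, 2018, arXiv:1712.00649.

\bibitem{mgl2} N. Mital, D. G\"und\"uz, and C. Ling, ``Coded caching in a multi-server system with random topology,'' \emph{IEEE Trans. Commun.}, 2020, arXiv:2003.05058.

\bibitem{bayat} M. Bayat, K. Wan, and G. Caire, ``Coded caching over multicast routing networks,'' arXiv:2008.08900.

\bibitem{zewail} A. A. Zewail and A. Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' arXiv:1712.04930.

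\bibitem{cics} K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, ``Caching in combination networks: A novel delivery by leveraging the network topology,'' arXiv:1802.10479.

\bibitem{relays} K. Wan, D. Tuninetti, P. Piantanida, and M. Ji, ``On combination networks with cache-aided relays and users,'' arXiv:1803.06123.

\bibitem{mat} M. A. Maddah-Ali and D. Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 7, 2012.

\bibitem{yma} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 1, 2019.

\bibitem{zy} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 4, 1998.

\bibitem{vontobel} P. O. Vontobel, ``Counting in graph covers: A combinatorial characterization of the Bethe entropy function,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013.

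\bibitem{decentralized} M. A. Maddah-Ali and U. Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol. 23, no. 4, 2015.

\bibitem{hotplug} Y. Ma and D. Tuninetti, ``On coded caching systems with offline users,'' in \emph{Proc. IEEE ISIT}, 2022.

\end{thebibliography}

\end{document}
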